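Claude

*Autonomous unpublished manuscript*

# THE PARALLEL COMPLEXITY OF THE ASSIGNMENT PROBLEM WITH SMALL RELATIVE ERRORS IN THE BENEFITS

## Abstract

In this paper we study how fast the $n\times n$ assignment problem can be solved in parallel when the benefits range over arbitrarily many orders of magnitude. We ask for an assignment that is exactly optimal after each benefit is changed by at most a fraction $\eta$ of its own size. For $1/\eta$ polynomial in $n$, we show that this problem and the stable marriage problem are equivalent under NC Turing reductions. We also give a deterministic algorithm that takes time $\sqrt n\,\log^{O(1)}(n/\eta)$ on a number of processors polynomial in $n$ and $1/\eta$, regardless of the range of the benefits. The solution is exact for lexicographic benefits and, with high probability, for benefits subject to independent relative noise of inverse polynomial size. We do not settle the exact problem with arbitrary benefits.

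## 1. INTRODUCTION

We consider the assignment of $n$ persons to $n$ objects so as to maximize the sum of the benefits $a_{ij}$ of the assigned pairs. The Hungarian method solves this problem by $n$ successive augmentations. Balas, Miller, Pekny, and Toth [BMP89] showed that disjoint augmenting paths can be used simultaneously, and Bertsekas and Castañon [BeC89] showed that the paths may even be computed from outdated prices. Both papers report modest speedups, and in the worst case there is none. For example, let $a_{ij}=i\cdot j$ and let the initial prices be zero. After $k$ augmentations the assigned objects are the $k$ best ones, so all the competing paths end at the same object.

This raises the question of how much parallelism the problem itself contains. For integer benefits bounded by a polynomial in $n$, randomized polylogarithmic time suffices [KUW86], [MVV87]. For integer benefits bounded by $C$, the time bounds of scaling and interior point methods, such as [GPV93] and [BGJ25], grow at least linearly with $\log C$. The best published bound that we know without dependence on $C$ is about $n$, obtained by executing each augmentation in polylogarithmic time. Karczmarz, Nadara, and Sokołowski [KNS25] give strongly polynomial algorithms that use less work but more time.

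It is a long-standing question whether weighted matching with large weights is in NC, is P-complete, or is neither [GHR95]. It is known to be hard for the class CC of Mayr and Subramanian [MaS92], whose complete problems include stable marriage and which is conjectured to be smaller than P and not contained in NC [CFL14].

In this paper we classify the problem under the standard of accuracy that is customary in floating point computation. We call a complete assignment *$\eta$-optimal* if it is optimal for some benefits $\tilde a_{ij}$ with $|\tilde a_{ij}-a_{ij}|\le\eta|a_{ij}|$ for every arc $(i,j)$. This asks for much more than approximation of the total benefit, as in [LKK23], which allows all the small benefits to be ignored. An $\eta$-optimal assignment must be right at every order of magnitude, and the choices made at one order of magnitude constrain those at the next. We prove the following:

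(a) An $\eta$-optimal assignment can be found by solving $O(\log n)$ stable marriage problems of size polynomial in $n$ and $1/\eta$, with polylogarithmic additional time. Conversely, stable marriage reduces to finding a $\tfrac12$-optimal assignment. Thus, for polynomially bounded $1/\eta$, the problem is in NC if and only if stable marriage is, and it is P-hard under NC Turing reductions if and only if stable marriage is.

(b) In time $\sqrt n\,\log^{O(1)}(n/\eta)$, on a number of processors polynomial in $n$ and $1/\eta$, one can compute a starting point from which $O(\sqrt n\log n)$ Hungarian iterations yield an $\eta$-optimal assignment. These iterations fit within the same time bound.

Both results give exact solutions for the lexicographically first complete assignment and, with high probability, for benefits with independent relative noise of inverse polynomial size. They fall short of the exact problem in general, because an $\eta$-optimal assignment need not be optimal when large benefits almost cancel along an alternating cycle.

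The view of an auction with discrete prices as a stable matching problem is due to Crawford and Knoer [CrK81]; see also [Ber88]. A uniform price grid would have exponential size here. We use instead a geometric grid, which is fine only near its center, and we add auxiliary bidders that prevent most of the prices from lying on one side of the center. The arcs that the grid fails to resolve then form components, each with at most $7/8$ of the objects, and these are treated in parallel. Thus the number of stages depends on the number of objects rather than on the number of orders of magnitude. The fixing of arcs by means of approximate prices follows Tardos [Tar85], and the plan of leaving a few persons for individual augmentations follows [GPV93].

In the next section we describe the algorithm in terms of a subroutine for stable matching. In Section 3 we prove its validity. In Section 4 we give two implementations of the subroutine, which yield (a) and (b).

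## 2. THE PARALLEL ALGORITHM

There are $n\ge2$ persons and $n$ objects, together called *nodes*, and $m\le n^2$ arcs $e=(i,j)$ with real benefits $a_e$. We assume that a complete assignment exists and that $0<\eta\le\frac12$. A complete assignment $S$ is $\eta$-optimal if and only if, for every complete assignment $S'$,

$$\sum_{e\in S'\setminus S}a_e-\sum_{e\in S\setminus S'}a_e\;\le\;\eta\sum_{e\in S\triangle S'}|a_e|. \tag{1}$$

Indeed, the perturbation most favorable to $S$ adds $\eta|a_e|$ on $S$ and subtracts it elsewhere.

Given object *prices* $p_j$ and person *profits* $\pi_i$, the *reduced cost* of $e=(i,j)$ is

$$r_e=\pi_i+p_j-a_e .$$

An assignment satisfies *complementary slackness* (CS) if $r_e\ge0$ on all arcs and $r_e=0$ on the assigned arcs. We use the classical fact that if CS holds and $k$ persons are unassigned, then $k$ iterations of the Hungarian method produce an optimal assignment (see, e.g., [BeC89]). Each iteration is one shortest path computation.

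A *market* consists of *bidders* and *seats*, together called *agents*, and a set of *contracts*, each joining a bidder and a seat. Several contracts may join the same pair. Each agent ranks its contracts strictly, and prefers any of them to being unmatched. A matching is *stable* if no contract *blocks* it, that is, if no contract is preferred by both of its agents to their current situation. Stable matchings always exist [GaS62]. A matching is *$\kappa$-stable* if it is given together with a set of at most $\kappa$ *deleted* agents, and it is a stable matching of the market without these agents.

### Normalization of the Benefits

Let $\gamma$ be the largest power of 2 not exceeding $\eta/(2000n^2)$, and let

$$\rho=\frac1{16n},\qquad R=\frac{12n}{\eta}.$$

Sort the magnitudes of the benefits as $\mu_1\le\dots\le\mu_m$, and define

$$\mu'_1=2/\gamma,\qquad \mu'_{s+1}=\mu'_s\min\{R,\ \mu_{s+1}/\mu_s\},$$

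where $0/0=1$ and $\mu/0=\infty$ for $\mu>0$. Replace the $s$th benefit by an integer that approximates $\pm\mu'_s$ with relative error at most $1/R$. The sign is that of the original benefit, with zero counted as positive. The new benefits have $O(m\log(n/\eta))$ bits and satisfy

$$|a_e|\ge1/\gamma. \tag{2}$$

The rest of the algorithm uses only the new benefits.

### Groups

The algorithm has a parameter $M$, a positive integer power of 2. It maintains integer prices, profits, and an integer *flow* $x_e\ge0$ whose total at each node is at most $M$. We think of $x/M$ as a fractional assignment.

It also maintains node-disjoint *groups*. A group consists of a set of nodes, a set $E$ of arcs joining them, and a *scale* $Y$. With the notation

$$\epsilon=\gamma Y,\qquad \Theta=3n\epsilon,$$

each group will satisfy:

(G1) $\epsilon\ge1$, and the prices of any two of its objects differ by at most $Y/4$.

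(G2) For all $e\in E$ we have $r_e\ge-\epsilon$, and $r_e\le0$ if $x_e>0$.

Note that $3\Theta\le Y/8$.

Let $A=\max_e|a_e|$. Initially there is a single group containing all nodes and arcs, with $Y=2A/\gamma$, $p_j=0$, and $\pi_i=-A$. Then $-2A\le r_e\le0$, so (G1) and (G2) hold. The initial flow is $M$ times some complete assignment. This assignment need not be known, because only the totals at the nodes will be used.

### Refinement of a Group

Consider a group with $\nu$ objects, and let $b_v$ be the total flow at node $v$ on the arcs of $E$. Let $o$ be a median of the prices of its objects, so that at most $\nu/2$ prices lie on each side of $o$.

The *grid* consists of the numbers $o+t$, where $t$ is an integer with at most $1+\log_2(1/\gamma)$ significant binary digits. The successor $q^+$ of a grid point $q$ satisfies

$$q^+-q\le\max\{1,\gamma|q-o|\}. \tag{3}$$

Let $L_j$ be the largest grid point not above $p_j-\Theta$, and let $H_j$ be the smallest grid point not below $p_j+2\Theta$.

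We form the following market. Each object $j$ has $b_j+1$ seats. The bidders are $b_i$ *copies* of each person $i$, and two *holders* for each object $j$. For each seat of $j$ and each grid point $q\in(L_j,H_j]$, there is a contract at price $q$:

(a) with each copy of each person $i$ such that $(i,j)\in E$ and $a_{ij}-q\ge\pi_i-\Theta$;

(b) with each holder of $j$, provided that $q\le o$.

Seats prefer larger $q$, holders prefer smaller $q$, and copies of $i$ prefer larger $a_{ij}-q$. Ties are broken arbitrarily. The market has at most $(2M+3)\nu\le5M\nu$ agents.

The refinement consists of three steps.

**Step 1.** Find a $\kappa$-stable matching of the market, where $\kappa=\nu/4$.

**Step 2.** The price of an undeleted seat of $j$ is that of its contract, or $L_j$ if the seat is unmatched. Let $p'_j$ be the least price of an undeleted seat of $j$, or $H_j$ if there is no such seat. Let

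$$\pi'_i=\max\Big\{\pi_i-\Theta,\ \max_{(i,j)\in E}\big(a_{ij}-(p'_j)^+\big)\Big\}.$$

For $(i,j)\in E$, let $x'_{ij}$ be the number of copies of $i$ matched to seats of $j$. Replace $p,\pi,x$ by $p',\pi',x'$ within the group. Then remove one unit of flow at each object $j$ that has received $b_j+1$ units.

**Step 3.** Let $r'_e$ denote the new reduced costs, and define

$$y_j=p'_j-o,\qquad y_i=-\pi'_i-o,\qquad Y_e=\max\{|y_i|,|y_j|\}\quad\text{for }e=(i,j)\in E.$$

Thus $r'_e=y_j-y_i-a_e$. An arc $e\in E$ remains *live* if

$$|a_e|\le\rho Y_e\qquad\text{and}\qquad r'_e\le\rho Y_e. \tag{4}$$

The other arcs of $E$ are *retired*, and their flows never change again. The group is replaced by the connected components of its live arcs, ignoring isolated nodes. The scale of a new group is the largest $|y_j|$ over its objects.

### The Complete Algorithm

A *stage* refines all current groups in parallel. Stages are repeated until no group is left.

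We then view the flow as a bipartite multigraph of degree at most $M$, and partition it into $M$ matchings. Since $M$ is a power of 2, this can be done in polylogarithmic time [LPV81]. Let $S$ be the largest of these matchings, and define

$$\tilde a_{ij}=\begin{cases}\pi_i+p_j&\text{if }(i,j)\in S,\\ \min\{a_{ij},\ \pi_i+p_j\}&\text{otherwise.}\end{cases}\tag{5}$$

Then $S$ satisfies CS for the benefits $\tilde a$. We complete $S$ by the Hungarian method applied to $\tilde a$. Any version of the method can be used here, including the asynchronous one of [BeC89].

## 3. VALIDITY OF THE ALGORITHM

We first dispose of the normalization. We then analyze a single refinement in three lemmas, and combine them to obtain the validity of the algorithm.

**Lemma 1:** An assignment that is $(\eta/2)$-optimal for the normalized benefits $a'$ is $\eta$-optimal for the original benefits $a$.

**Proof:** Let $S$ be such an assignment, and fix a complete assignment $S'\ne S$. Let $s$ be the last position in the sorted order that is occupied by an arc of $S\triangle S'$. If $\mu_s=0$, Eq. (1) is trivial. Otherwise let $c=\mu'_s/\mu_s$.

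Consider an arc of $S\triangle S'$ at position $t\le s$. If none of the consecutive ratios between positions $t$ and $s$ exceeds $R$, then $\mu'_t=c\mu_t$. If one does, then both $\mu'_t$ and $c\mu_t$ are at most $c\mu_s/R$. Including the rounding error, we obtain $|a'_e-ca_e|\le2c\mu_s/R$ for each of the at most $2n$ arcs of $S\triangle S'$.

We now write Eq. (1) for $a'$ and $\eta/2$, and divide by $c$. It follows that the left side of Eq. (1) for $a$ is at most

$$\frac\eta2\sum_{e\in S\triangle S'}|a_e|+\Big(1+\frac\eta2\Big)\frac{4n\mu_s}R\le\eta\sum_{e\in S\triangle S'}|a_e|.$$

**Q.E.D.**

In the next three lemmas we consider the refinement of a group that satisfies (G1) and (G2). The *displacements* of its nodes are

$$d_j=p'_j-p_j,\qquad d_i=\pi_i-\pi'_i,$$

so that $r'_{ij}=r_{ij}+d_j-d_i$. The symbol $x'$ refers to the flow before the removal of units in Step 2.

**Lemma 2:**

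(a) $|d_v|\le3\Theta$ for every node $v$.

(b) For $e=(i,j)\in E$ we have $r'_e\ge-\max\{1,\gamma|y_j|\}\ge-\epsilon$.

(c) If $x'_e>0$, then $r'_e\le0$. If an undeleted copy of $i$ is unmatched, then $d_i=\Theta$.

**Proof:** (a), (b) The numbers $p_j-\Theta$ and $p_j+2\Theta$ are within $3Y/8$ of $o$. On each side of $o$ there is a grid point at distance between $Y/2$ and $Y$, so $L_j$ and $H_j$ are within $Y$ of $o$. By Eq. (3), $q^+-q\le\epsilon$ for all grid points $q\in[L_j,H_j]$. Hence

$$-\Theta-\epsilon\le d_j\le2\Theta+\epsilon.$$

Next, $(p'_j)^+>p_j-\Theta$, while (G2) gives $a_{ij}\le\pi_i+p_j+\epsilon$. Therefore $-\Theta-\epsilon\le d_i\le\Theta$, and (a) follows. The definition of $\pi'_i$ gives $r'_e\ge p'_j-(p'_j)^+$, which together with Eq. (3) proves (b).

(c) Consider an undeleted copy of $i$. Let $t=a_{ij}-q$ if it is matched to a seat of $j$ at price $q$, and let $t=\pi_i-\Theta$ if it is unmatched. In both cases $t\ge\pi_i-\Theta$. Suppose that $a_{ik}-(p'_k)^+>t$ for some $(i,k)\in E$. Then

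$$(p'_k)^+<a_{ik}-\pi_i+\Theta\le p_k+\epsilon+\Theta\le H_k.$$

Thus $p'_k$ is the price of an undeleted seat of $k$. The contract between the copy and this seat at price $(p'_k)^+$ exists and blocks the matching, a contradiction.

Hence $\pi'_i\le t$. For an unmatched copy this says that $d_i=\Theta$. For a matched copy it gives $\pi'_i\le a_{ij}-q\le a_{ij}-p'_j$, that is, $r'_{ij}\le0$. **Q.E.D.**

The next lemma explains the extra seats and the holders. They cost only a few units of flow per object, yet they prevent the prices from drifting together to one side of $o$.

**Lemma 3:**

(a) The refinement reduces the total flow by at most $3\nu$, and does not increase the flow at any node.

(b) At most $7\nu/8$ objects have $y_j>0$, and at most $7\nu/8$ have $y_j<0$.

**Proof:** Let $u_i$ be the number of deleted or unmatched copies of $i$. Let $f_j$ be the number of deleted or unmatched seats of $j$, and let $h_j\in\{0,1,2\}$ be the number of matched holders of $j$. For a node set $U$, define

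$$c(U)=\sum_{i\in U}u_i+\sum_{j\in U}(1-h_j-f_j).$$

The totals of $x'$ at $i$ and at $j$ are $b_i-u_i$ and $b_j+1-h_j-f_j$, respectively. Since $\sum_ib_i=\sum_jb_j$, the value of $c$ on the whole group is zero.

Call $U$ *separated* if $d_v>d_w+\epsilon$ for all $v\in U$ and $w\notin U$. We claim that $c(U)\le0$ for such a set.

If $x_{ij}>0$, then (G2) and Lemma 2(b) give $d_j-d_i=r'_{ij}-r_{ij}\ge-\epsilon$. Thus the old flow of the persons in $U$ goes to objects in $U$, and

$$\sum_{i\in U}b_i\le\sum_{j\in U}b_j.$$

If $x'_{ij}>0$, then (G2) and Lemma 2(c) give $d_j-d_i\le\epsilon$. Thus the new flow of the objects in $U$ comes from persons in $U$, and

$$\sum_{j\in U}(b_j+1-h_j-f_j)\le\sum_{i\in U}(b_i-u_i).$$

Adding the two inequalities proves the claim.

There are at most $2n$ displacements, so one of the intervals $(t\epsilon,(t+1)\epsilon]$, $t=0,\dots,2n$, contains none of them. The nodes above this interval form a separated set $U_1$. Similarly, one of the intervals $[-(t+1)\epsilon,-t\epsilon)$, $t=0,\dots,2n$, contains no displacement, and the nodes above it form a separated set $U_2\supset U_1$. Since $\Theta>2n\epsilon$, these sets have the following properties:

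(i) Every node of $U_1$ has $d_v>0$. The set $U_1$ contains every person with an unmatched undeleted copy, and every object with $p'_j=H_j$.

(ii) Every node outside $U_2$ has $d_v<0$. No object in $U_2$ has an unmatched undeleted seat.

(a) By $c(U_1)\le0$ and (ii), the sum of $u_i$ over $U_1$ is at most $\nu$ plus the number of deleted seats. By (i), outside $U_1$ the numbers $u_i$ count only deleted copies. Hence $\sum_iu_i\le\nu+\kappa$. Step 2 removes at most $\nu$ further units, after which the flow on $E$ at each node $v$ is at most $b_v$.

(b) Let $P$ be the set of objects with $y_j>0$, and let $\nu_2$ be the number of objects in $U_2$. For $j\in P$ we have $h_j=0$, since holders pay at most $o$. For every object we have $1-h_j\ge-1$. Therefore $c(U_2)\le0$ and (ii) give

$$2|P\cap U_2|-\nu_2\le\sum_{j\in U_2}(1-h_j)\le\kappa.$$

Each $j\in P\setminus U_2$ has $p_j>p'_j>o$, so $|P\setminus U_2|\le\nu/2$ by the choice of $o$. Also $\nu_2+|P\setminus U_2|\le\nu$. Thus

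$$2|P|\le\kappa+\nu_2+2|P\setminus U_2|\le\kappa+\tfrac32\nu=\tfrac74\nu.$$

Now let $P'$ be the set of objects with $y_j<0$, and let $\nu_1$ be the number of objects outside $U_1$. For $j\in P'\setminus U_1$ we have $(p'_j)^+\le\min\{o,H_j\}$. An unmatched undeleted holder of $j$ would therefore block the matching with the cheapest undeleted seat of $j$. So all undeleted holders of $j$ are matched.

The value of $c$ on the complement of $U_1$ is nonnegative. By (i), it follows that $\sum_{j\notin U_1}(h_j-1)$ is at most the number of deleted copies. Accounting also for the deleted holders, we obtain

$$2|P'\setminus U_1|-\nu_1\le\kappa.$$

Each $j\in P'\cap U_1$ has $p_j<p'_j<o$, so there are at most $\nu/2$ such objects. As before, $2|P'|\le\frac74\nu$. **Q.E.D.**

**Lemma 4:** Each new group satisfies (G1) and (G2), and has at most $7\nu/8$ objects. Its scale $Y'$ satisfies $Y'\le Y/2$, and $Y'\le\frac43|y_v|$ for each of its nodes $v$.

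**Proof:** Let $e=(i,j)$ be live. By Eqs. (2) and (4), $\rho Y_e\ge1/\gamma$. Since $\gamma\le\rho$, Lemma 2(b) gives $r'_e\ge-\rho Y_e$. Hence

$$|y_j-y_i|=|r'_e+a_e|\le2\rho Y_e.$$

Thus $y_i$ and $y_j$ are nonzero and have the same sign, and the smaller magnitude is at least $1-2\rho$ times the larger. In particular, $|y_j|\ge1/\gamma$.

Since $(1-2\rho)^{2n}\ge3/4$, all the $y_v$ of a new group have the same sign and satisfy $|y_v|\ge\frac34Y'$. Its objects also satisfy $|y_j|\le Y'$, which proves (G1). Condition (G2) follows from parts (b) and (c) of Lemma 2, and the bound on the number of objects follows from Lemma 3(b). Finally, Lemma 2(a) gives $Y'\le Y/4+3\Theta\le Y/2$. **Q.E.D.**

We can now show that all the errors are small relative to the benefits of the arcs on which they occur. Denote

$$\ell=1+\lfloor\log_{8/7}n\rfloor .$$

**Proposition 1:** The algorithm executes at most $\ell$ stages. After the last stage the total flow is at least $nM-3n\ell$, and every arc satisfies

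$$r_e\ge-\tfrac\eta2|a_e|,\qquad\text{and}\qquad r_e\le\tfrac\eta2|a_e|\quad\text{if }x_e>0. \tag{6}$$

**Proof:** Every group contains an object, so Lemma 4 bounds the number of stages. The groups of a stage are disjoint, so by Lemma 3(a) each stage loses at most $3n$ units of flow.

Every arc $e$ is retired in some refinement; we use the notation of that refinement. If an end $v$ of $e$ belongs to no new group, its price or profit never changes again. Otherwise let $Y'$ be the scale of its new group. By Lemmas 2(a) and 4, its total later change is at most

$$9n\gamma Y'\big(1+\tfrac12+\tfrac14+\cdots\big)\le24n\gamma|y_v|.$$

Hence the final reduced cost of $e$ differs from $r'_e$ by at most $48n\gamma Y_e$. There are two possibilities:

(1) We have $r'_e>\rho Y_e$. Then $e$ carries no flow, by Lemma 2(c). Its final reduced cost is nonnegative, because $48n\gamma\le\rho$.

(2) We have $|a_e|>\rho Y_e$, that is, $Y_e<16n|a_e|$. By Lemma 2, $r'_e\ge-1-\gamma Y_e$, and $r'_e\le0$ if $e$ carries flow. Using Eq. (2), we have

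$$1+(48n+1)\gamma Y_e\le785n^2\gamma|a_e|\le\tfrac\eta2|a_e|,$$

and Eq. (6) follows. **Q.E.D.**

**Proposition 2:** For any choice of the matchings in Step 1, the algorithm produces an $\eta$-optimal assignment, using at most $3n\ell/M$ Hungarian iterations.

**Proof:** By Proposition 1, the largest of the $M$ matchings has at least $n-3n\ell/M$ arcs. By Eqs. (5) and (6), $|\tilde a_e-a_e|\le\frac\eta2|a_e|$ for all arcs. The final assignment is optimal for $\tilde a$, so Lemma 1 applies. **Q.E.D.**

## 4. IMPLEMENTATIONS AND COMPLEXITY RESULTS

We use a deterministic shared memory machine (PRAM). In this section "polynomial" means polynomial in $n$ and $1/\eta$, and "polylogarithmic" means $\log^{O(1)}(n/\eta)$.

The original benefits enter only through the normalization, which sorts them and computes each truncated ratio to $O(\log(n/\eta))$ bits. We count arithmetic operations and comparisons on them at unit cost. If they are given as $B$-bit integers, this adds time polylogarithmic in $nB/\eta$, and the number of processors is polynomial also in $B$.

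All other numbers have polynomially many bits. When $M$ is polynomial, the markets have polynomially many contracts. Apart from Step 1, a stage involves only arithmetic, sorting, and connected components, so it takes polylogarithmic time on polynomially many processors. The same is true of a Hungarian iteration, with shortest paths computed by repeated squaring.

We consider two implementations:

(1) *Exact matchings and large $M$:* Here no Hungarian iteration is needed.

(2) *Approximate matchings and $M$ near $\sqrt n$:* Here the time of Step 1 is balanced against that of the Hungarian iterations.

### Implementation with Exact Stable Matchings

We use two known facts.

First, a market reduces in NC to an ordinary stable marriage problem. Parallel contracts are removed by replacing each contract with a gadget of constant size [CeF05], and incomplete lists are removed by padding [GuI89].

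Second, the following two problems are complete for CC under $\mathrm{AC}^0$ reductions [CFL14], [MaS92]: deciding whether a pair belongs to the man-optimal stable marriage, and deciding whether an edge belongs to the lexicographically first maximal matching of a bipartite graph.

**Proposition 3:**

(a) An $\eta$-optimal assignment can be computed by $O(\log n)$ calls to any algorithm that finds a stable marriage, on instances of polynomial size, together with polylogarithmic time on polynomially many processors.

(b) With integer benefits given in binary and $\lceil1/\eta\rceil$ given in unary, finding an $\eta$-optimal assignment is equivalent under NC Turing reductions to finding a stable marriage, and hence to every CC-complete problem. The same holds for each fixed $\eta\in(0,\frac12]$.

**Proof:** (a) Let $M$ be the least power of 2 exceeding $3n\ell$. In each stage, find a stable matching of the disjoint union of the markets of all the groups. By Proposition 2, the assignment $S$ is already complete and is $\eta$-optimal.

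(b) One direction is part (a). For the other, it suffices to compute the lexicographically first maximal matching of a bipartite graph with ordered edges $e_1,\dots,e_k$. Give $e_t$ the benefit $4^{k-t}$, and complete the graph to a balanced complete bipartite graph using arcs of benefit zero.

Let $S$ be $\frac12$-optimal, and let $S'$ be a complete assignment containing the lexicographically first maximal matching. Suppose that they differ on some $e_t$, and take the least such $t$. Then $e_t\in S'\setminus S$. The later benefits add up to less than $\frac13\,4^{k-t}$. Hence the left side of Eq. (1) exceeds $\frac23\,4^{k-t}$, while the right side is smaller than this number, a contradiction.

Finally, the lexicographically first maximal matching is the unique stable matching when all agents rank their edges in the given order. So finding a stable marriage is itself equivalent to the CC-complete problems. **Q.E.D.**

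### Implementation with Approximate Stable Matchings

The stable marriage algorithm of Feder, Megiddo, and Plotkin [FMP00] takes time about the square root of the number of contracts, which is too much for our markets. The faster algorithms of [OsR15] and [ChC26] bound the fraction of blocking pairs, whereas we need to bound the number of deleted agents. We therefore give a procedure with the required guarantee.

It uses the linear inequalities and the symmetry identity of Roth, Rothblum, and Vande Vate [RRV93], quantiles of a fractional solution as in Teo and Sethuraman [TeS98], and the prox-method of Nemirovski [Nem04].

Consider a market with $N$ agents, and let $Q\ge2$ bound both $N$ and the number of contracts. In this subsection $e$ and $f$ denote contracts, $x,y,z$ denote nonnegative vectors indexed by contracts, and matchings are identified with their incidence vectors. We write:

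$|x|$: Sum of the coordinates of $x$,

$x(v)$: Sum over the contracts of agent $v$,

$x(v,e)$: Sum over the contracts that $v$ strictly prefers to $e$.

Define the matrix $K$ by

$$(Kx)_e=x_e+x(u,e)+x(v,e),\qquad\text{for a contract }e\text{ joining }u\text{ and }v.$$

A matching $y$ is stable if and only if $Ky\ge\mathbf 1$. Of two distinct contracts of an agent, exactly one is preferred to the other, so

$$\langle y,Kx\rangle+\langle x,Ky\rangle=\sum_vx(v)y(v). \tag{7}$$

We say that $x\ge0$ is a *$\delta$-solution* if

$$\sum_v\max\{0,x(v)-1\}\le\delta,\qquad\text{and}\qquad\langle z,\mathbf 1-Kx\rangle\le\delta\quad\text{for every matching }z.$$

**Lemma 5:** For $0<\delta\le N$, a $\delta$-solution can be computed in $O(\delta^{-1}N\log Q)$ iterations. Each takes time polylogarithmic in $QN/\delta$, on a number of processors polynomial in $QN/\delta$.

**Proof:** We iterate on a positive vector $w=(x,z,\lambda)$, where $\lambda$ is indexed by agents. Each agent $v$ has three *loads*, namely $x(v)$, $z(v)$, and $\lambda_v$. Let $\phi(t)=8\max\{0,t-1\}$, and define $F(w)$ by

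$$F_{x_e}=-(K^Tz)_e+\sum_{v\in e}\big(\lambda_v+\phi(x(v))\big),$$

$$F_{z_e}=(Kx)_e-1+\sum_{v\in e}\phi(z(v)),\qquad F_{\lambda_v}=1-x(v)+\phi(\lambda_v).$$

Start with all coordinates equal to $1/Q$. With $\tau=1/400$, an iteration computes coordinatewise

$$\hat w=w\exp(-\tau F(w)),\qquad w^{\rm new}=w\exp(-\tau F(\hat w)).$$

We first show that all loads of $w$ stay at most 3, and all loads of $\hat w$ at most 4. If all loads are at most 4, then $-8\le F\le56$. If in addition some load is at least 2, then $F\ge0$ on the coordinates that make up this load.

Now let the loads of $w$ be at most 3. Those of $\hat w$ are then at most $3\exp(8\tau)\le4$. A load of $w$ that is at most $2.5$ is at most $2.5\exp(8\tau)\le3$ in $w^{\rm new}$. A load of $w$ above $2.5$ is at least $2.5\exp(-56\tau)\ge2$ in $\hat w$, so it does not increase from $w$ to $w^{\rm new}$. This proves the bounds on the loads.

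Let $D(a,b)=\sum_c\big(a_c\ln(a_c/b_c)-a_c+b_c\big)$, and let $\Delta=F(\hat w)-F(w)$. Direct substitution gives, for every $w^*\ge0$,

$$\tau\langle F(\hat w),\hat w-w^*\rangle=D(w^*,w)-D(w^*,w^{\rm new})+\sum_c\hat w_c\big(\exp(-\tau\Delta_c)-1+\tau\Delta_c\big)-D(\hat w,w). \tag{8}$$

We claim that the last two terms have a nonpositive sum. Let $\alpha_v$ be the sum of $|\hat w_c-w_c|$ over the coordinates in the three loads of $v$. We have

$$D(\hat w,w)\ge\sum_c\frac{(\hat w_c-w_c)^2}{2\max\{\hat w_c,w_c\}}.$$

The maxima add up to at most 21 over the coordinates of an agent, and each coordinate belongs to at most two agents. The Cauchy–Schwarz inequality therefore gives $\sum_v\alpha_v^2\le84D(\hat w,w)$.

Also, $|\Delta_c|$ is at most 8 times the sum of $\alpha_v$ over the one or two agents of $c$, and the three loads of an agent in $\hat w$ add up to at most 12. Hence

$$\sum_c\hat w_c\Delta_c^2\le128\cdot12\sum_v\alpha_v^2\le400^2D(\hat w,w).$$

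Since $\exp(-t)-1+t\le t^2$ for $|t|\le1$, the claim follows.

Now take $w^*=(y,z^*,\lambda^*)$, where $y$ is a stable matching, $z^*$ is any matching, and $\lambda^*$ is any 0–1 vector. All loads of $w^*$ are at most 1, so the terms involving $\phi$ contribute nonnegatively to $\langle F(\hat w),\hat w-w^*\rangle$. The remaining terms add up to

$$\langle\hat z,Ky-\mathbf 1\rangle+\sum_v\hat\lambda_v(1-y(v))+\langle z^*,\mathbf 1-K\hat x\rangle+\sum_v\lambda^*_v(\hat x(v)-1),$$

and the first two of these are nonnegative. Initially $D(w^*,w)\le2N\ln Q+3$. Summing Eq. (8) over $T$ iterations, we see that the average $\bar x$ of the vectors $\hat x$ satisfies

$$\langle z^*,\mathbf 1-K\bar x\rangle+\sum_v\lambda^*_v(\bar x(v)-1)\le\frac{400(2N\ln Q+3)}T.$$

The choices $z^*=0$ and $\lambda^*=0$ give the two required inequalities.

It suffices to compute each $w^{\rm new}$ from below, within a factor $\exp(-1/T)$. This preserves the bounds on the loads, and adds at most $|w^*|/T\le2N/T$ to $D(w^*,w^{\rm new})$ per iteration. Computing $\bar x$ to the same relative accuracy adds $O(N/T)$ to the final error. **Q.E.D.**

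Given a $\delta$-solution $x$, we say that agent $v$ *keeps* its contract $e$ if $x(v,e)<\frac13$. To *truncate* one side of the market is to discard every contract that is not kept by its agent on that side. The agents $v$ of that side with $x(v)\ge\frac13$ are called *committed*; the others discard nothing.

Part (a) of the next lemma is classical [GaS85]. With $Z$ empty, it shows that all stable matchings of a market match the same agents.

**Lemma 6:**

(a) Let $y$ be stable, and let $y'$ be stable after the deletion of a set $Z$ of agents. Then the sets of agents matched by $y$ and by $y'$ differ in at most $2|Z|$ elements.

(b) A stable matching $y$ of a truncated market leaves at most $6\delta$ committed agents unmatched.

**Proof:** (a) We have $\langle y',Ky-\mathbf 1\rangle\ge0$. We also have $\langle y,Ky'-\mathbf 1\rangle\ge-|Z|$, since at most $|Z|$ contracts of $y$ meet $Z$. By Eq. (7), the two left sides add up to $-\frac12\sum_v|y(v)-y'(v)|$.

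(b) Let $u$ range over the truncated side and $v$ over the other side. For a contract $e$ of $u$, define

$$x'_e=\min\big\{x_e,\ \max\{0,\tfrac13-x(u,e)\}\big\},\qquad x''=x-x'.$$

Then $x'$ is supported on kept contracts, and $x'(u)=\frac13$ for committed $u$. Stability gives $\langle x',Ky\rangle\ge\sum_ux'(u)$, so Eq. (7) yields

$$\sum_{u\text{ unmatched}}x'(u)\le\sum_{v\text{ matched}}x'(v)-\langle y,Kx'\rangle.$$

If a kept contract $e$ joins $u$ and $v$, then $x''(u,e)=0$, and hence $(Kx'')_e\le x''(v)$. Thus the right side is at most

$$\sum_{v\text{ matched}}x(v)-\langle y,Kx\rangle=\sum_{v\text{ matched}}(x(v)-1)+\langle y,\mathbf 1-Kx\rangle\le2\delta.$$

**Q.E.D.**

**Lemma 7:** For $0<\omega\le1$, an $\omega N$-stable matching can be computed in time $\omega^{-1}\log^{O(1)}(Q/\omega)$, on a number of processors polynomial in $Q/\omega$.

**Proof:** Let $k=\lceil\log_2Q\rceil$ and $\delta=\omega N/(57k)$. We execute $k$ phases, each of which begins by computing a $\delta$-solution $x$ of the current market.

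Consider the contracts that are kept by both of their agents and have $x_e\le\frac16$. They satisfy $(Kx)_e<\frac56$, so any matching among them has at most $6\delta$ contracts. Find a maximal such matching in polylogarithmic time [Lub86], and let $Z$ be the set of its at most $12\delta$ agents.

A contract that avoids $Z$ and is kept by both of its agents has $x_e>\frac16$. There are at most $6|x|\le3(N+\delta)\le6N$ of these. We truncate one side and then delete $Z$, choosing the side that leaves fewer contracts. If there were $Q'$ contracts, at most $Q'/2+3N$ remain. After $k$ phases, at most $7N$ contracts remain.

Next we run $\lceil7N/\delta\rceil$ rounds of the Gale–Shapley algorithm, as in [FKP10]. In each round, every unmatched bidder with an untried contract proposes its best such contract. The number of these bidders never increases, and there are at most $7N$ proposals in all, so at most $\delta$ of them are left at the end. We delete them. The current matching $y$ is stable in the resulting market.

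Let $Z^*$ consist of all deleted agents, together with the agents that were committed in some phase and are unmatched in $y$. Then $y$ is stable in the original market without $Z^*$. Indeed, consider a contract that avoids $Z^*$. If it survived to the end, it does not block $y$. Otherwise it was discarded by a committed agent, and this agent is matched in $y$ by a better contract.

To bound $|Z^*|$, we follow the set of agents matched by the stable matchings of the current market. By Lemma 6(a), the deletion in a phase changes this set in at most $24\delta$ elements, and the final deletion in at most $2\delta$. A stable matching of a truncated market is stable in the market before truncation once its unmatched committed agents are deleted. By both parts of Lemma 6, a truncation therefore changes the set in at most $12\delta$ elements.

A committed agent that is unmatched in $y$ either was unmatched immediately after its truncation, or took part in a later change of the set. Hence

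$$|Z^*|\le(12k+1)\delta+6k\delta+(36k+2)\delta\le\omega N.$$

**Q.E.D.**

**Proposition 4:** For arbitrary real benefits, an $\eta$-optimal assignment can be computed deterministically in time $\sqrt n\,\log^{O(1)}(n/\eta)$, on a number of processors polynomial in $n$ and $1/\eta$. The computation uses $O(\sqrt n\log n)$ Hungarian iterations.

**Proof:** The market of a group has at most $5M\nu$ agents, so Lemma 7 with $\omega=1/(20M)$ implements Step 1. All the stages together take time $M\log^{O(1)}(n/\eta)$. By Proposition 2, at most $3n\ell/M$ Hungarian iterations remain. Choose $M$ between $\sqrt n$ and $2\sqrt n$. **Q.E.D.**

### Problems that are Solved Exactly

We finally give two classes of problems for which the perturbation of the benefits has no effect. In neither class is the range of the benefits bounded by a polynomial.

**Proposition 5:**

(a) If the arcs $e_1,\dots,e_m$ have benefits $4^{m-1},\dots,4^0$, then the only $\frac12$-optimal assignment is the lexicographically first complete assignment.

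(b) Let $a_e=(1+\xi_e)a^0_e$, where the $a^0_e$ are arbitrary and the $\xi_e$ are independent and uniform on $[-\sigma,\sigma]$, with $0<\sigma\le1$. Let $0<\zeta<1$ and $\eta=\zeta\sigma/(5nm)$. Then, with probability at least $1-\zeta$, every $\eta$-optimal assignment for $a$ is optimal for $a$.

**Proof:** (a) Apply Eq. (1) at the first arc on which the two assignments differ, as in the proof of Proposition 3(b).

(b) We use the isolation argument of [MVV87]. Let $g_e$ be the absolute difference between the best total benefit with $e$ and the best total benefit without $e$, with $g_e=\infty$ if either is unattainable. When finite, $g_e$ is the distance from $a_e$ to a threshold determined by the other benefits. Hence, with probability at least $1-\zeta$,

$$g_e\ge\zeta\sigma|a^0_e|/m\qquad\text{for all }e.$$

Assume that this holds. Let $S$ be $\eta$-optimal, let $S'\ne S$ be optimal, and let $\mu$ be the largest $|a^0_e|$ on $S\triangle S'$. The left side of Eq. (1) is at least $\zeta\sigma\mu/m$, while the right side is at most $4n\eta\mu$. This forces $\mu=0$, in which case $S$ is also optimal. **Q.E.D.**
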